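# Routing All Pairs in Planar Digraphs Is Hard, Even with Terminals on One Face

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study *congestion minimization* in directed planar graphs: given source-sink pairs, connect all of them by paths so that the largest number of paths on an edge is as small as possible. Chekuri, Khanna and Shepherd showed that constant congestion is a powerful relaxation in undirected planar graphs. We prove a limit on extending this to directed graphs. For every constant $m$, it is NP-hard to distinguish directed planar instances that have edge-disjoint paths from those that need congestion at least $m$. Unless NP has quasi-polynomial time algorithms, congestion cannot be approximated within $(\log n)^{\gamma}$, for some absolute constant $\gamma>0$. To our knowledge, the best earlier hardness factor for planar digraphs was 2. Randomized rounding matches our bound up to the value of the exponent.

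The results hold even when all terminals lie on the outer face. In undirected graphs, fractionally routable instances of this kind can be routed with congestion 2. We also show, with no complexity assumption, that in directed graphs they can need congestion $\Omega((\log n/\log\log n)^{1/3})$.

## 1 Introduction

An instance of the *edge-disjoint paths* problem consists of a graph $G$ on $n$ vertices and a set $\mathcal T$ of source-sink pairs. A *routing* chooses one path for every pair. Its *congestion* is the largest number of chosen paths that use one edge. The instance is *routable* if it has a routing of congestion 1. Deciding this is NP-hard, so algorithms give up some pairs, or accept some congestion, or both.

Chekuri, Khanna and Shepherd [6] showed how much a little congestion buys in undirected planar graphs. With congestion 2 they connect the optimal number of pairs up to a poly-logarithmic factor. When the terminals are well-linked, they connect *all* pairs with constant congestion. Their algorithm brings the terminals to the boundary of a grid and matches them up inside it. The poly-logarithmic factor was later reduced to a constant [7, 19].

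One motivation for their work was the Okamura-Seymour theorem [15], which settles the case where the terminals already lie on a boundary. Suppose an undirected planar instance has all terminals on the outer face and has a fractional routing of congestion 1. Doubling a suitable set of edges makes the instance Eulerian, and the theorem then gives a routing of congestion 2 in polynomial time.

How much of this is due to planarity alone? Parts of the theory extend to planar digraphs when the demands are symmetric [4, 5]. One could hope that every routable planar instance, directed or not, can be efficiently routed with constant congestion. We show that this fails for digraphs, already in the boundary case.

A *one-face instance* is a directed planar instance in which all in-degrees and out-degrees are at most 2, and the terminals are distinct vertices of the outer face.

**Theorem 1.1** *(i) For every constant $m\ge2$, it is NP-hard to distinguish routable one-face instances from one-face instances in which every routing has congestion at least $m$.*

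*(ii) There is a constant $\gamma>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, no polynomial time algorithm finds a routing of congestion at most $(\log n)^\gamma$ for every routable one-face instance.*

**Corollary 1.2** *Under the assumption in (ii), congestion minimization in planar digraphs has no $(\log n)^\gamma$-approximation, whether congestion is measured on edges or on vertices.*

Randomized rounding gives an $O(\log n/\log\log n)$-approximation in every digraph [16]. So planarity can improve that ratio by at most a change of exponent. Theorem 1.1 also shows that, unless P = NP, a directed version of the main theorem of [6] cannot have approximation ratio 1 at any constant congestion.

The same construction gives an explicit example.

**Theorem 1.3** *For every $m\ge2$ there is a one-face instance with $2^{O(m^3\log m)}$ vertices that has a fractional routing of congestion 1, and in which every routing has congestion at least $m$.*

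Thus the integrality gap on one-face instances is $\Omega((\log n/\log\log n)^{1/3})$. Our graphs contain directed cycles, and we make no claim about acyclic or undirected graphs. The constant $\gamma$ depends on the constants in the PCP and parallel repetition theorems, and we do not compute it.

### 1.1 Overview of the Reduction

Reductions for general digraphs give each pair a few intended paths and use the global structure of the graph to rule out all others. In the plane the intended paths must cross, and a path can turn at any crossing. Planar NP-hardness proofs prevent such turns by saturating edges. That method fails as soon as extra congestion is allowed. We permit turns and control their effect.

**The Reduction**

1. We start from a labeling problem with a conflict relation. Either some labeling has no conflicts, or any $m$ labelings contain $m$ pairwise conflicting labels, one from each.

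2. We represent a label by a bundle of parallel *wires*, and nest the bundles in levels. Deeper levels have much wider bundles. Deeper wires cross a bundle in one direction only, and few edges cross it in the other. So most paths change label only a few times.

3. Each bundle crosses a stack of deeper structures, forming a grid. A path that keeps its label must pass through a cell on the diagonal of this grid. A path called a *rail* visits all these cells in reverse order, which leaves it no shortcut. The cells contain rails of the next level, so loads from different levels add up.

4. We descend through the nested structure at random and read off $m$ labelings. Pairwise conflicting labels then give $m$ paths on one edge.

### 1.2 Related Work

For general digraphs, Chuzhoy and Naor [10] proved that congestion is hard to approximate within $\Omega(\log\log n)$. Andrews and Zhang [1] raised this to $(\log n)^{1-\epsilon}$. Chuzhoy, Guruswami, Khanna and Talwar [8] reached the optimal $\Omega(\log n/\log\log n)$. These constructions are not planar. From this line of work we take the idea that paths for mutually inconsistent answers should share an edge. Our labeling problem is the multi-prover system of Feige [11].

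For planar graphs, Schwärzler [18] proved that routability is NP-complete with all terminals on the outer face. Naves [14] strengthened this to two classes of demands and gave a directed acyclic version. These results give hardness factor 2, and they are the closest to ours. Chuzhoy, Kim and Nimavat [9] proved strong hardness for maximizing the number of routed pairs in undirected planar graphs. That hardness is specific to congestion 1, by [19].

Unbounded integrality gaps for congestion in digraphs are due to Leighton, Rao and Srinivasan [12]. Recursive examples of this kind can be drawn in the plane if terminals may lie on many faces. The point of Theorem 1.3 is the single face.

We use repetition to find a place where a monotone choice does not change. This device is familiar from the work of Lokshtanov, Marx and Saurabh [13].

**Organization:** Section 2 gives the labeling problem and a tail bound. Section 3 builds the graph. Section 4 shows how paths must behave in it. Section 5 proves the theorems.

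## 2 Preliminaries

All paths are directed and simple. We write $[p]=\{1,\dots,p\}$.

### 2.1 Label Systems

A *label system* has a set of variables and a nonempty set $\Sigma_x$ of labels for each variable $x$. These sets are disjoint, and their union $\Sigma$ carries a symmetric *conflict* relation. A label may conflict with itself. Let $N(a)$ be the set of labels that conflict with $a$. A *labeling* $\sigma$ picks a label $\sigma(x)\in\Sigma_x$ for each $x$.

We use the PCP theorem [2, 3] and the parallel repetition theorem [17] in the following form.

**Theorem 2.1** *There are a constant $\rho<1$ and a polynomial time map from formulas $\varphi$ to games, as follows. A game is a bipartite graph $(U,V,F)$ with a predicate on $[7]\times[7]$ for each edge. If $\varphi$ is satisfiable, some assignment of answers in $[7]$ to $U\cup V$ satisfies all predicates. Otherwise, draw $p$ edges independently and uniformly, and show their $U$-ends to one prover and their $V$-ends to another. For any strategies, the provers' answers satisfy all $p$ predicates with probability at most $\rho^p$.*

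The next lemma is essentially from [11].

**Lemma 2.2** *Given $\varphi$ and $m\ge2$, one can build in time $|\varphi|^{O(\log m)}$ a label system with $k=m^{O(1)}$ labels per variable such that:*

*(a) If $\varphi$ is satisfiable, there is a labeling $\sigma$ such that $\sigma(x)$ and $\sigma(y)$ do not conflict for any $x,y$.*

*(b) Otherwise, there is a distribution on $m$-tuples $(x_1,\dots,x_m)$ of variables with the following property. For all labelings $\sigma_1,\dots,\sigma_m$, the labels $\sigma_1(x_1),\dots,\sigma_m(x_m)$ pairwise conflict with probability at least $3/4$.*

**Proof.** Take $d=O(\log m)$ with $e^{d/8}\ge m$ and $m^2\rho^{d/8}\le1/4$. A Hamming ball of radius $d/4$ contains at most an $e^{-d/8}$ fraction of $\{0,1\}^d$. So we can greedily choose $m$ binary words of length $d$ at pairwise distance at least $d/4$.

A variable is a tuple $(j,z_1,\dots,z_d)$ with $j\in[m]$. Here $z_i\in U$ if word $j$ has 0 in position $i$, and $z_i\in V$ otherwise. A label for this variable gives an answer for each position, so $k=7^d$. Two labels conflict if, in some position, their vertices form an edge of $F$ and their answers violate its predicate. Part (a) is immediate.

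For (b), draw $d$ independent edges, and let $x_j$ consist of $j$ and the ends specified by word $j$. Fix $j\ne j'$. After possibly exchanging them, at least $d/8$ positions have 0 in word $j$ and 1 in word $j'$. Condition on the edges in all other positions. Then $\sigma_j$ and $\sigma_{j'}$ define strategies for the repeated game, so their labels fail to conflict with probability at most $\rho^{d/8}$. A union bound finishes the proof. □

### 2.2 A Tail Bound

**Lemma 2.3** *Consider a random process with finitely many steps. Suppose the history before step $i$ determines a number $p_i\ge0$, and that given this history, step $i$ succeeds with probability at least $p_i$. Then the probability that no step succeeds and $\sum_ip_i\ge z$ is at most $e^{-z}$.*

**Proof.** Let $Z_i=\exp(p_1+\dots+p_i)$ if none of the first $i$ steps succeeds, and $Z_i=0$ otherwise. Since $(1-p)e^p\le1$, we have $\mathbb E Z_i\le\mathbb E Z_{i-1}\le\dots\le1$. Apply Markov's inequality. □

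## 3 Building the Graph

Fix a label system with $s=|\Sigma|$ labels, at most $k$ per variable. Fix positive integers $q$, $R$ and $\lambda$. Set $M_1=T_1=R$ and

$$w_\ell=\lambda T_\ell,\qquad M_{\ell+1}=(s+1)M_\ell,\qquad T_{\ell+1}=T_\ell+3s\,w_\ell M_\ell .$$

### 3.1 Cables

A *symbol* is either *plain*, meaning $\uparrow$ or $\downarrow$, or *active*, meaning a subset of $\Sigma$. A word *fits level $\ell$* if it has at most $T_\ell$ symbols, of which at most $M_\ell$ are active.

For each $\ell\in[q+1]$ and each word that fits level $\ell$, we define a *cable* of level $\ell$. It is a plane digraph drawn in a rectangle. The rectangle contains disjoint vertical strips called *columns*, one for each symbol, in order from left to right. The symbol is the *type* of the column. The cable is a union of directed paths of two kinds.

- A *wire* runs from the left side of the rectangle to the right side, and carries a label.
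- Each column contains one *rail*. It runs from top to bottom if the type is $\downarrow$, and from bottom to top otherwise.

Outside the columns there are only disjoint wires, running from left to right.

A cable of level $q+1$ has no wires, and each of its rails is a single edge.

Now let $\ell\le q$, and write $M=M_\ell$ and $w=w_\ell$. We first draw a *skeleton*. It contains the rails, the cable's *own* wires, and left-to-right placeholder curves called *tracks*.

- There are $2M$ *stacks* of $w$ consecutive tracks each. The stacks are numbered from the bottom.
- There are $M$ *groups* of $sw$ consecutive own wires each. A group has one *bundle* of $w$ consecutive wires for each label. Bundles whose labels belong to the same variable are consecutive.

At the left side, group $g$ lies immediately below stack $g$. In each active column, every group crosses the stack immediately above it. Thus in the $j$th active column, group $g$ crosses stack $g+j-1\le 2M$. The vertical order does not change anywhere else.

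We now draw the columns, and assign a symbol to every point where a track is crossed.

**Plain columns.** The rail is a vertical line. It meets each own wire in a vertex. Its crossings with tracks get the symbol of the column.

**Active columns.** Let the type be $A$. The column is divided into horizontal bands, one for each stack. The rail visits the bands from bottom to top, and nothing else joins them. If no group crosses a stack, the rail goes straight up through it, and these crossings get the symbol $A$.

In a band where a group crosses the stack, we use coordinates (see Figure 1). The tracks are horizontal, at heights $1,\dots,w$. Number the wires of the group $1,\dots,sw$ from the top. Wire $r$ enters at height $-r$ and runs right to abscissa $3r$. It then rises to height $w+2+sw-r$ and leaves to the right.

The rail enters from below at abscissa $3sw+2$ and rises to height $w+1$. The crossings on this first ascent get the symbol $A$. The rail then runs left to abscissa 1 and leaves the band upward. On its way left, it passes each wire $r$ in one of two ways. Let $a$ be the label of the wire, and let it be the $i$th wire of its bundle.

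- If $a\notin A$, the rail meets the wire in a vertex at height $w+1$.
- If $a\in A$, the rail makes a *dip*. At abscissa $3r+1$ it descends to height $i-\frac13$ and moves left onto the wire. It follows the wire up to height $i+\frac13$. It then moves left to abscissa $3r-1$ and rises back to height $w+1$.

In a dip, the wire and the rail cross track $i$ together, at the point $(3r,i)$. This crossing is a *cell* of label $a$, and it gets the symbol $A\cap N(a)$. Every remaining crossing of a track gets $\uparrow$ or $\downarrow$, according to its direction.

```
  ^       +-----------------------> wire 1
  :       |           +-----------> wire 2
  :...:   |   :...:   |   :...:
      :   |   :   :...|   :   :
------o---o---o-------C---o---A---> track 2
      :   |   :       |...:   :
      :...|   :       |       :
----------C---o-------o-------A---> track 1
          |...:       |       :
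----------+           |       :
----------------------+       ^
```

**Figure 1.** A band with $s=1$ and $w=2$. The rail is dotted and enters at the lower right. C marks a cell, A the first ascent, and o a plain crossing.

**Substitution.** Read the symbols along a track. A plain column contributes one plain symbol. An active column contributes at most $1+3sw$ symbols, of which at most $1+s$ are active. So the word fits level $\ell+1$.

Replace the track by a thin copy of the level $\ell+1$ cable for this word, called a *subcable*. Each crossing point becomes a small column of the subcable, which we call a *block*. The rail of the block replaces the short piece of wire or rail that crossed the track. We keep the name *cell* for a block that replaces a cell.

This completes the cable. Its wires are its own wires together with all wires of its $2Mw$ subcables. The *level* of a wire is the level of the cable that owns it.

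Let $C$ be an active column and $Q'$ a subcable. The block where the rail of $C$ first crosses $Q'$ is the *continuation* of $C$ in $Q'$. The following facts come directly from the construction.

**(F1)** The continuation has the same type as $C$, and its rail is part of the rail of $C$.

**(F2)** The rail of each cell of $C$ is part of the rail of $C$. Distinct cells of $C$ with the same label lie in distinct subcables.

### 3.2 The Instance

The *top cable* is the level 1 cable whose word is the symbol $\Sigma$ repeated $R$ times. We call its columns the *top columns*. Every wire of every level runs across its whole rectangle.

Take a cable $Q$ of level $\ell\le q$ that occurs in the recursion, a group of $Q$, and a variable $x$. The wires of this group with labels in $\Sigma_x$ are consecutive on both sides of the top rectangle. Prolong them beyond both sides. On each side, draw $w_\ell$ disjoint vertical directed paths across the prolongations, with a vertex at every intersection.

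The first vertices of the new paths on the left are sources. The last vertices of those on the right are sinks. Pair the $i$th source with the $i$th sink. These $w_\ell$ pairs, and their paths in any routing, *belong* to $Q$, to the group, and to $x$. Their level is $\ell$.

Doing this for all choices gives a one-face instance. The path of a pair enters the top rectangle once and leaves it once. Both times it is on a wire of its group with a label in $\Sigma_x$.

**Lemma 3.1** *Let $B=2s\lambda R$. The instance has size $B^{O(q^3)}$ and can be built in that time.*

**Proof.** We have $M_\ell\le B^\ell$ and $T_{\ell+1}\le 4s\lambda M_\ell T_\ell\le B^{\ell+2}T_\ell$. So all $T_\ell$ and $w_\ell$ are $B^{O(q^2)}$. The same bound holds for the size of a skeleton with its terminals, and for its number of subcables. The recursion has depth $q$. □

**Lemma 3.2** *In every cable the following hold.*

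*(a) If a wire shares an edge with the rail of a column, then the column is active and its type contains the label of the wire.*

*(b) Two distinct wires that share an edge have different levels and conflicting labels.*

**Proof.** We use downward induction on the level. Level $q+1$ has no wires.

For (a), an own wire shares edges with a rail only in a dip, and then its label is in the type. A wire of a subcable can share edges with the rail only inside a block. If the column is plain, so is the block. If the column has type $A$, the block is plain or its type is a subset of $A$. Apply induction.

For (b), own wires are pairwise disjoint, and so are different subcables. Two wires of one subcable are covered by induction. An own wire with label $a$ meets subcables only along the rails of blocks whose type is $\uparrow$ or a subset of $N(a)$. Apply (a) to these blocks. □

**Corollary 3.3** *If the label system has a labeling $\sigma$ as in Lemma 2.2(a), the instance is routable.*

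**Proof.** In every group, send the $i$th pair of $x$ along the $i$th wire of the bundle with label $\sigma(x)$. By Lemma 3.2(b), these paths are edge-disjoint. □

## 4 Forcing Paths onto Rails

We first show that rails have no shortcuts.

**Lemma 4.1** *The rail of a column is the only path inside that column from the first vertex of the rail to its last vertex.*

**Proof.** We use downward induction on the level. The claim is trivial at level $q+1$. Note that a path can leave a block only at the end of the block's rail, or to the right.

Consider a plain column, or a band with no group. A path that leaves a block to the right cannot return. So the path goes through each block from the start of its rail to the end, and induction applies.

The bands of an active column are joined in series by the rail. It remains to consider a band with a group. The path enters at abscissa $3sw+2$ and must leave at abscissa 1. Take a vertical line at a half-integer abscissa between these two. Exactly one edge of the band crosses this line leftward, and that edge is on the rail. The path must use this edge and can use it only once. So the path never crosses the line rightward. It also never passes abscissa $3sw+\frac52$, since it could not return.

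Hence the path uses all leftward pieces of the rail in order, and never leaves a block to the right. Between these pieces it must follow the vertical pieces of the rail. By induction it follows the rail inside each block as well. □

**Fences.** Fix a group in a cable of level $\ell$, and write $w=w_\ell$. For $b=0,\dots,s$, draw an auxiliary curve alongside its wires, as if it were wire number $r=bw+\frac12$. In a band, use the coordinates given above for this value of $r$. We call these curves *fences*. Each fence divides the top rectangle into an upper and a lower side. The region between two consecutive fences is the *corridor* of the bundle it contains.

In a band, the upper side of a fence lies to the left of its vertical part. The subcables cross this part between blocks, where they consist only of rightward wires. So they cross it from the upper side to the lower side. The rail crosses it once, in the opposite direction. In a plain column, the rail crosses the fence once and nothing else does.

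Inside the rectangle of a cable, the graph contains nothing but that cable. We conclude that *at most $T_\ell$ edges of the graph cross a given fence from its lower side to its upper side*.

Take a path that belongs to this group and to a variable $x$. Call it *honest* if it never crosses a fence bordering a bundle of $x$ in this group from the lower side to the upper side.

**Lemma 4.2** *In a routing of congestion at most $c$, at most $(k+1)cT_\ell$ of the paths that belong to a given group and variable $x$ are not honest. Inside the top rectangle, an honest path stays in the corridors of the bundles of $x$, and it changes corridor at most $k-1$ times.*

**Proof.** At most $k+1$ fences border the bundles of $x$. At most $cT_\ell$ paths cross each of them upward. This gives the first claim.

An honest path starts and ends between the highest and the lowest of these fences. It cannot get above the highest. If it got below the lowest, it could not return. Each change of corridor takes it to a lower one. □

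The next lemma explains why the cells lie on a diagonal.

**Lemma 4.3** *Let $C$ be a column of type $A$, and consider a bundle of the same cable with label $a\in A$. Suppose a path $P$ crosses $C$ from left to right within the corridor of this bundle. Then $P$ contains the rail of a cell of $C$ with label $a$.*

**Proof.** Let $\xi_1<\dots<\xi_w$ be the abscissas of the wires of the bundle in their band. The cells are at the points $(\xi_i,i)$. Let $D$ be the part of the corridor that consists of the following, for each $i$:

- the part of the $i$th wire before its cell;
- the part of the subcable on track $i$ to the right of the cell;
- the piece of the $i$th dip from the block at $(\xi_i+1,i)$ to the wire.

The blocks in $D$ are those at $(\xi_i,y)$ with $y<i$, and those at $(\xi_i+1,i)$. Indeed, every other crossing made by the $i$th dip, apart from its cell, is on a track $y>i$ and lies to the left of $\xi_y$.

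Consider the moves available within the corridor. From a block at $(\xi_i,y)$ with $y<i$, a path can go right along the track or up along the wire. From a block at $(\xi_i+1,i)$, it can go right, or follow the dip to the wire. So a path can leave $D$ only by entering a cell at the first vertex of that cell's rail. From a cell, a path either goes right, back into $D$, or leaves at the last vertex of the cell's rail.

The path $P$ enters the column in $D$. It leaves on an upper horizontal piece of a wire, which is outside $D$ and the cells. Consider the first time it leaves the union of $D$ and the cells. It does so at the last vertex of the rail of some cell. Its latest entry into that cell was from $D$, and hence at the first vertex of the rail. By Lemma 4.1, $P$ contains this rail. □

## 5 Proofs of Theorems 1.1 and 1.3

We begin with the example, which shows the argument in its simplest form.

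**Proof of Theorem 1.3.** Use one variable with one label, and let the label conflict with itself. Then every active column has type $\Sigma$. Take $q=m$, $R=1$ and $\lambda=2m^2$. In each group of level $\ell$, keep only $w_\ell/m=2mT_\ell$ of the pairs. Lemma 3.1 gives the size bound.

Let each pair spread its unit of flow evenly over the $w_\ell$ wires of its group. Each wire then carries $1/m$. By Lemma 3.2(b), an edge lies on at most $m$ wires. The vertical paths at the terminals carry at most one unit. So the fractional congestion is 1.

Suppose a routing has congestion at most $m-1$. By Lemma 4.2, every group has an honest path, and this path stays in one corridor. For $\ell=1,\dots,m+1$ we find an active column $C_\ell$ of a level $\ell$ cable whose rail lies on $\ell-1$ paths, one from each earlier level.

Let $C_1$ be the top column. Given $C_\ell$ with $\ell\le m$, take an honest path that belongs to its cable. By Lemma 4.3, this path contains the rail of a cell of $C_\ell$. By (F2), this cell can serve as $C_{\ell+1}$. The rail of $C_{m+1}$ is an edge that lies on $m$ paths, a contradiction. □

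With several labels, we cannot simply follow a path into the subcable of its choice. That choice could reveal the earlier labels, and the deeper paths could then avoid conflicting with them. We therefore choose subcables uniformly at random, and use enough levels that a suitable path is met with high probability.

**Lemma 5.1** *Suppose the label system satisfies the conclusion of Lemma 2.2(b). Set*

$$L=\lceil 4km\ln(4km)\rceil,\qquad q=mL,\qquad R=8km,\qquad \lambda=(k+1)mR .$$

*Then every routing of the instance has congestion at least $m$.*

**Proof.** Suppose a routing has congestion less than $m$. Make three independent random choices:

- a uniform top column $t$;
- a chain $Q_1,\dots,Q_{q+1}$, where $Q_1$ is the top cable and $Q_{\ell+1}$ is a uniform subcable of $Q_\ell$;
- a tuple $(x_1,\dots,x_m)$ from the distribution in Lemma 2.2(b).

*The labelings.* A path is *steady with label $a$* if it is honest and stays in the corridor of the bundle with label $a$ throughout $t$. For $\ell\le q$ and a variable $x$, there are $M_\ell w_\ell$ paths that belong to $Q_\ell$ and $x$. For $a\in\Sigma_x$, let $\mu_\ell(a)$ be the fraction of them that are steady with label $a$. This number depends only on $t$ and $Q_\ell$.

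By Lemma 4.2 and the choice of $\lambda$, at most a $1/R$ fraction of these paths are not honest. An honest path fails to be steady for at most $k-1$ of the $R$ choices of $t$. So for every $x$ and $\ell$,

$$\mathbb E\Big[1-\sum_{a\in\Sigma_x}\mu_\ell(a)\Big]\le \frac kR. \tag{1}$$

Put $\ell_j=(j-1)L+1$. For $j\in[m]$, *phase $j$* consists of the $L$ levels $\ell_j,\dots,\ell_{j+1}-1$. Let $S_j(a)$ be the sum of $\mu_\ell(a)$ over phase $j$. Let $\sigma_j(x)$ be the label in $\Sigma_x$ that maximizes $S_j$, with ties broken in a fixed order. Write $a_j=\sigma_j(x_j)$.

The labelings $\sigma_j$ are independent of the tuple $(x_1,\dots,x_m)$. Hence

$$\Pr[a_1,\dots,a_m\text{ do not pairwise conflict}]\le\tfrac14. \tag{2}$$

If $S_j(a_j)<L/(2k)$, then $\sum_{a\in\Sigma_{x_j}}S_j(a)<L/2$. By (1) and Markov's inequality,

$$\Pr\Big[S_j(a_j)<\frac L{2k}\Big]\le\frac{2k}R=\frac1{4m}. \tag{3}$$

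*Hits.* Let $C$ be a column of $Q_\ell$ inside $t$, where $\ell\le q$. Let its type be $A$, and let $a\in A$. Say that $a$ *hits* in $C$ if $Q_{\ell+1}$ contains a cell of $C$ with label $a$ whose rail lies on a path that belongs to $Q_\ell$.

There are $\mu_\ell(a)M_\ell w_\ell$ paths of $Q_\ell$ that are steady with label $a$. By Lemma 4.3, each contains the rail of a cell of $C$ with label $a$. Each such rail lies on fewer than $m$ paths. By (F2), these cells lie in distinct subcables, of which there are $2M_\ell w_\ell$ in all. So over the choice of $Q_{\ell+1}$,

$$\Pr[a\text{ hits in }C]\ge\frac{\mu_\ell(a)}{2m}. \tag{4}$$

*The descent.* We try to construct columns $C_1,\dots,C_{m+1}$ inside $t$ with the following properties.

1. $C_j$ is a column of $Q_{\ell_j}$ of type $A_j=\Sigma\cap N(a_1)\cap\dots\cap N(a_{j-1})$.
2. Its rail lies on $j-1$ paths of the routing, one from each earlier phase.
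3. Whether $C_j$ is defined, and which column it is, depend only on $t$, the tuple, and $Q_1,\dots,Q_{\ell_j}$.

Start with $C_1=t$. Suppose $C_j$ is defined, with $j\le m$. Taking continuations repeatedly gives a column $C^{(\ell)}$ of $Q_\ell$ for every level $\ell$ of phase $j$, starting with $C^{(\ell_j)}=C_j$. By (F1), each has type $A_j$, and its rail is part of the rail of $C_j$.

If $a_j\notin A_j$, or if $a_j$ hits in none of these columns, the construction fails. Otherwise take the first level $\ell$ at which $a_j$ hits. The corresponding cell is a column of $Q_{\ell+1}$ of type $A_j\cap N(a_j)=A_{j+1}$. Its rail lies on a path of level $\ell$. By (F2), it also lies on the $j-1$ earlier paths. Take continuations of this cell until level $\ell_{j+1}$ is reached, and call the result $C_{j+1}$. Properties 1–3 are preserved.

*The probability of failure.* Condition on $t$, the tuple, and $Q_1,\dots,Q_{\ell_j}$, and suppose $C_j$ is defined. Fix a label $a\in\Sigma_{x_j}\cap A_j$. Reveal the remaining cables one at a time. Both $C^{(\ell)}$ and $\mu_\ell(a)$ are known before $Q_{\ell+1}$ is revealed. By (4) and Lemma 2.3,

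$$\Pr\Big[S_j(a)\ge\frac L{2k}\text{ and $a$ never hits in phase }j\Big]\le e^{-L/(4km)}\le\frac1{4km}.$$

There are at most $k$ such labels in each of the $m$ phases. So with probability at least $3/4$, this event occurs for none of them.

Combining this with (2) and (3), all of the following hold with probability at least $1/4$:

- the labels $a_j$ pairwise conflict, so $a_j\in A_j$ for every $j$;
- $S_j(a_j)\ge L/(2k)$ for every $j$;
- whenever $C_j$ is defined, every label $a\in\Sigma_{x_j}\cap A_j$ with $S_j(a)\ge L/(2k)$ hits in phase $j$.

In that case the construction never fails. The rail of $C_{m+1}$ is then an edge that lies on $m$ paths of different levels, a contradiction. □

**Proof of Theorem 1.1.** Given a formula $\varphi$, apply Lemma 2.2 and build the instance with the parameters of Lemma 5.1. If $\varphi$ is satisfiable, the instance is routable by Corollary 3.3. Otherwise every routing has congestion at least $m$.

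The parameters $k$, $q$, $R$ and $\lambda$ are all $m^{O(1)}$, and $s=|\varphi|^{O(\log m)}$. By Lemma 3.1, the size and the construction time are at most $|\varphi|^{m^{O(1)}}$. For constant $m$ this is polynomial, which proves (i).

For (ii), take $m=\lceil\log_2|\varphi|\rceil$. We may assume $m>4$. The number $n$ of vertices and the construction time are at most $2^{m^K}$, for an absolute constant $K$. Put $\gamma=1/(2K)$. Then $(\log n)^\gamma\le\sqrt m<m/2$. Run the supposed algorithm for its polynomial time bound. It returns a routing of congestion less than $m$ exactly when $\varphi$ is satisfiable. This decides satisfiability in quasi-polynomial time. □

Corollary 1.2 follows from the same reduction. For vertex congestion, note that in-degrees and out-degrees are at most 2 and terminals have degree 1. So an edge-disjoint routing uses each vertex at most twice. An edge that lies on $m$ paths gives a vertex that lies on $m$ paths. The gap is therefore at least $m/2>(\log n)^\gamma$.

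## 6 Concluding Remarks

Our bound leaves the exponent open. The construction loses in two places. The width of a bundle must exceed the total capacity crossing it from earlier levels, and each label is read from a long phase of levels. It would be interesting to know whether the $\Omega(\log n/\log\log n)$ hardness of [8] holds in planar digraphs.

The proof of Lemma 4.1 depends on rails running against the wires, which creates directed cycles. We do not know whether congestion minimization in planar acyclic digraphs has a constant factor approximation.

Finally, almost all pairs in our instances belong to the deepest level, and that level alone is routable. So the instances are hard only when every pair must be served. They do not rule out a constant factor, constant congestion algorithm for maximizing the number of routed pairs in planar digraphs.
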